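# Social welfare optimisation under personalised institutional incentives: unequal rewards, equal punishments

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical studies of institutional incentives in well-mixed populations usually give every cooperator the same reward and every defector the same fine. We let the institution assign each individual an arbitrary fixed amount, in a finite population playing the Donation Game or the Public Goods Game under Fermi imitation. In the small-mutation limit we prove an inequality valid for every population size and selection intensity. Up to one individual's share of the budget, equal division is the *worst* allocation of rewards and the *best* allocation of punishments for long-run cooperation.

We then maximise stationary social welfare over all fixed reward schemes, for large populations and inefficient rewards. Let $d$ be the payoff advantage of defection and $\beta$ the selection intensity. Equal rewards must deliver $d$ per head to sustain cooperation. In the small-mutation limit and under strong selection, the optimum delivers only $(\log(\beta d)+o(1))/\beta$ per head, and it necessarily concentrates the budget on a fraction of about $1/(\beta d)$ of the population. For mutation rates that vanish more slowly than exponentially in the population size, we find the limiting optimal welfare exactly for every $\beta$. Whenever it is positive, it is approached by rewarding between one half and two thirds of the population.

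## 1 Introduction

An institution can promote cooperation in a social dilemma by rewarding cooperators or punishing defectors. For finite well-mixed populations, the cost of doing so has been analysed for reward, punishment, hybrid and state-dependent schemes [1–4]. Han, Duong and Perc [5] showed that more cooperation need not mean more *social welfare*, the population's total payoff less the institution's spending.

Nguyen et al. [6] then optimised welfare analytically. They found that under strong selection the best inefficient reward is either zero or close to the amount that cancels the advantage of defection. Their institution chooses one number and applies it to everybody, and they leave incentives that depend on the individual as an open problem. Until that problem is addressed, one cannot tell whether their optimum is the price of cooperation or only the price of equal treatment.

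The difficulty is that the number of cooperators is no longer a Markov chain. The process has $2^N$ states and is in general not reversible, so the birth–death formulas behind [1–4, 6] are unavailable.

The closest mathematical work is that of Kaveh, McAvoy and Nowak [7] on the Moran process with site-dependent fitness. They found that heterogeneity acts differently on mutants and residents, computed the neutrality condition for $N=2,3$, and studied large populations with a fixed number of environments. Their comparisons fix the mean fitness, whereas a budget fixes the mean of its logarithm. The placement of a given fitness advantage on a graph has been studied algorithmically [8, 9], and degree-dependent incentives by simulation [10]. Masuda [11] showed that a few unconditional cooperators can induce widespread cooperation. In static models, Winter [12] and Eeckhout, Persico and Todd [13] showed that treating identical agents differently can be optimal.

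In this paper we optimise over all fixed personalised schemes of either type. We obtain three results.

1. In the small-mutation limit, the classical formula for equal incentives extends to a lower bound for every reward scheme and an upper bound for every punishment scheme (Theorem 1). Equal rewards and punishments of the same impact produce the same cooperation, yet they lie at opposite ends of what their budgets can achieve, up to one individual's share.
2. In the same limit, for large populations and inefficient rewards, the welfare lost to optimal rewards tends to zero as selection grows. We find its sharp asymptotics and the form of all near-optimal schemes (Theorem 2). With equal rewards the loss does not decrease at all.
3. If the mutation rate vanishes subexponentially in $N$, we find the limiting optimum for inefficient rewards at every selection intensity (Theorem 3).

### Organisation of the paper

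Section 2 sets up the model. Section 3 states the results and Section 4 illustrates them. Section 5 discusses their scope. The proofs are in Appendix A (reward) and Appendix B (punishment).

## 2 Models and Methods

### 2.1 Evolutionary game model

There are $N\ge2$ individuals, forming the set $[N]$. The state is the set $S\subseteq[N]$ of cooperators. At each step a focal individual is chosen uniformly. With probability $\mu$ she switches strategy. Otherwise she chooses a role model uniformly from $[N]$ and copies it with probability $F(\beta x)$. Here $x$ is the role model's payoff minus her own, $\beta>0$, and
$$F(z)=(1+e^{-z})^{-1}.$$

### 2.2 Social dilemmas

We use two properties of the Donation Game (DG) and the Public Goods Game (PGG), both derived in [6]. Before incentives, a cooperator's payoff minus a defector's is a constant $\delta<0$, and the total payoff in state $S$ is $B|S|$. Write $d=\lim_{N\to\infty}(-\delta)$.

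| Game | $-\delta$ | $d$ | $B$ |
|---|---|---|---|
| DG: benefit $b$, cost $c$, with $b>c>0$ | $c+\frac b{N-1}$ | $c$ | $b-c$ |
| PGG: cost $c$, group size $n$, factor $1<r<n$ | $c\left(1-\frac{r(N-n)}{n(N-1)}\right)$ | $c\left(1-\frac rn\right)$ | $c(r-1)$ |

### 2.3 Personalised incentives

A *scheme* is a vector $\theta\in[0,\infty)^N$, fixed in advance. Its mean $\bar\theta$ is the *budget* per head.

- Under reward, whenever $i$ cooperates the institution spends $\theta_i$ and her payoff rises by $a\theta_i$.
- Under punishment, whenever $i$ defects the institution spends $\theta_i$ and her payoff falls by $\hat a\theta_i$.

The constants $a,\hat a>0$ are the efficiencies.

For $\mu=0$, let $\rho_C$ be the fixation probability of one uniformly placed cooperator, and $\rho_D$ that of one uniformly placed defector. For an equal reward $\bar\theta$ it is known [2, 6] that
$$\frac{\rho_C}{\rho_D}=e^{\beta(N-1)(\delta+a\bar\theta)}.\tag{1}$$
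The same formula holds for equal punishment with $\hat a$ in place of $a$.

### 2.4 Social welfare

For $0<\mu<1$, let $\mathbb E_\mu$ denote expectation under the stationary distribution. Following [5], the welfare per head under reward and under punishment is, respectively,
$$W_\mu(\theta)=\frac1N\mathbb E_\mu\sum_{i\in S}\big(B-(1-a)\theta_i\big),\qquad 
\widehat W_\mu(\theta)=\frac1N\mathbb E_\mu\Big[B|S|-(1+\hat a)\sum_{i\notin S}\theta_i\Big].$$
For equal schemes, the welfare of each state is the one used in [6]. That paper sums it over the transient phase before absorption. We average over time instead, because such a sum also grows with the length of the transient phase.

As $\mu\to0$ with $N$ fixed, the mixed states have stationary mass $O(\mu)$. The chain watched only at $\emptyset$ and $[N]$ crosses between them with probabilities $\mu\rho_C+O(\mu^2)$ and $\mu\rho_D+O(\mu^2)$. In this *small-mutation limit* (cf. [14]), the frequency of cooperation is therefore $\omega=\rho_C/(\rho_C+\rho_D)$, and welfare becomes
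$$W_0(\theta)=\omega\big(B-(1-a)\bar\theta\big),\qquad \widehat W_0(\theta)=\omega B-(1-\omega)(1+\hat a)\bar\theta.\tag{2}$$

## 3 Main results

### 3.1 Institutional reward vs institutional punishment

Our first result extends (1) to every scheme.

**Theorem 1** (Equal incentives are extremal). *Let $N\ge2$, $\beta>0$ and $\theta\in[0,\infty)^N$.*

*(1) Under reward,*
$$\frac{\rho_C}{\rho_D}\ \ge\ \exp\Big\{\beta\Big[(N-1)\delta+a\Big(\sum_i\theta_i-\max_i\theta_i\Big)\Big]\Big\}.$$

*(2) Under punishment,*
$$\frac{\rho_C}{\rho_D}\ \le\ \exp\Big\{\beta\Big[(N-1)\delta+\hat a\Big(\sum_i\theta_i-\min_i\theta_i\Big)\Big]\Big\}.$$

*In each case equality holds if and only if all $\theta_i$ are equal.*

Thus every reward scheme yields at least as much cooperation as the equal scheme set at the mean of its $N-1$ smallest rewards. Every punishment scheme yields at most as much as the equal scheme set at the mean of its $N-1$ largest fines.

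Some correction of this kind is needed. For $N=2$ and rewards above $-\delta/a$, concavity of $F$ makes the equal split strictly best.

The proof works for any constant $\delta$, so an equal incentive of the other type may be added. It also covers the Moran process (Remark 1 in Appendix A).

**Corollary 1** (Welfare at a given budget). *Fix $\beta$ and a budget $\bar\theta$. For each $N$, take any scheme $\theta$ with this budget, and let $\theta^{\rm eq}$ be the equal one.*

*(1) If $a\bar\theta\ne d$, $(1-a)\bar\theta\le B$ and $\max_i\theta_i=o(N)$, then $W_0(\theta)\ge W_0(\theta^{\rm eq})-o(1)$ as $N\to\infty$.*

*(2) If $\hat a\bar\theta\ne d$, then $\widehat W_0(\theta)\le\widehat W_0(\theta^{\rm eq})+o(1)$ as $N\to\infty$.*

In this regime, personalising punishment gains nothing. We next determine how much is gained by personalising reward.

### 3.2 Optimal reward in the small-mutation limit

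For $a\ge1$ rewards destroy no welfare, so we take $0<a<1$ and put
$$\kappa=\frac{1-a}a,\qquad \gamma=\beta d,\qquad x^+=\max(x,0).$$
Delivering one unit of reward costs $\kappa$ units of welfare. By (1) and (2), as $N\to\infty$ the best welfare under equal rewards tends to
$$W^{\rm eq}=(B-\kappa d)^+.\tag{3}$$
The corresponding reward $d/a$ and efficiency threshold $d/(B+d)$ are the large-$N$ limits of the quantities $\theta_\infty$ and $a^*$ in [6].

**Theorem 2** (A small elite is optimal under strong selection). *Let $0<a<1$ and $W_N^*=\sup_\theta W_0(\theta)$.*

*(1) For every $\gamma\ge3$,*
$$\Big(B-\frac\kappa\beta\Big[\log\gamma+\frac{\log\gamma+3}\gamma\Big]\Big)^+\le\liminf_{N\to\infty}W^*_N\le\limsup_{N\to\infty}W^*_N\le\Big(B-\frac\kappa\beta\Big[\log\gamma-\frac{1+\gamma}{e^\gamma}\Big]\Big)^+.$$

*(2) Fix the game and $a$, and let $N\to\infty$ and then $\beta\to\infty$. Suppose that $W_0(\theta)\ge W_N^*-o(1/\beta)$, and let $E=\{i:a\theta_i>-\delta\}$. Then*
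$$\frac{|E|}N\sim\frac1\gamma,\qquad \frac1{|E|}\sum_{i\in E}a\theta_i\sim d\log\gamma,\qquad \frac1N\sum_{i\notin E}a\theta_i=o(1/\beta).$$

Under strong selection, personalised rewards therefore approach the welfare $B$ of costless full cooperation for every efficiency $0<a<1$. The efficiency threshold disappears.

There is a similar contrast at fixed $N\ge3$. Offering just two individuals any fixed amount above $-\delta/a$ gives $\omega\to1$ as $\beta\to\infty$ (Lemma 2 with $H=2$).

### 3.3 Optimal reward under more frequent mutation

Theorem 2 sends $\mu$ to zero before $N$ grows. The next result covers rates such as $\mu=1/N$, or any other negative power of $N$.

Let $u^*$ be the unique positive solution of
$$u\cosh(\gamma/2)=\sinh(u-\gamma/2)+\sinh(\gamma/2),\tag{4}$$
and define
$$\varphi^*=\frac{\tanh(\gamma/2)}{\tanh(\gamma/2)+\tanh((u^*-\gamma)/2)},\qquad L(\gamma)=\varphi^*u^*.$$

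**Theorem 3** (Two tiers are optimal). *Let $0<a<1$ and $\beta>0$. Suppose that $\mu_N\to0$ and $\log(1/\mu_N)=o(N)$.*

*(1) The optimal welfare satisfies*
$$\lim_{N\to\infty}\sup_\theta W_{\mu_N}(\theta)=\Big(B-\frac\kappa\beta L(\gamma)\Big)^+.$$
*Over equal schemes only, the limit is $W^{\rm eq}$.*

*(2) When the optimum is positive, it is approached by offering $u^*/(a\beta)$ to a fraction $\varphi$ of the population and nothing to the rest, with $N\to\infty$ and then $\varphi\downarrow\varphi^*$. These schemes approach the same welfare in the small-mutation limit.*

*(3) For every $\gamma>0$, we have $\frac12<\varphi^*<\frac23$ and $\frac\gamma2<L(\gamma)<\gamma$. As $\gamma\to\infty$, both $\varphi^*$ and $L(\gamma)/\gamma$ tend to $\frac12$.*

Whenever this optimum is positive, equal rewards are strictly suboptimal. In the Donation Game, equal rewards give positive limiting welfare exactly when $a>c/b$. For personalised rewards in this mutation regime, the threshold tends to $c/(2b-c)$ as $\beta\to\infty$.

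### Idea of the proofs

A highly rewarded cooperator is both more persuasive and slower to defect, so such individuals are over-represented among cooperators. Under punishment the same effect favours the lightly punished defectors.

To make this exact, we sum the increments of the fixation probability over the states with $k$ cooperators, using weights that come from sampling without replacement. Chebyshev's sum inequality shows that these sums decrease in $k$. The first sum is controlled by $\rho_C$ and the last controls $\rho_D$, which gives Theorem 1.

A second choice of weights gives the upper bound in Theorem 2, and an explicit scheme matches it. Theorem 3 combines the balance of stationary flows with a tangent-line argument of the kind used in [13].

## 4 Numerical illustration

The values below come from exact equations and the formulas above. The proofs do not use them.

### 4.1 Reward vs punishment

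Take $N=3$ and $\beta\delta=-\log2$, with the budget for which equal incentives give $\rho_C/\rho_D=1$. Assign this whole budget to one individual. Solving the four linear equations for the fixation probabilities gives $\rho_C/\rho_D=183/158\approx1.16$ under reward and $845/1098\approx0.77$ under punishment.

### 4.2 Size of the saving

The last two columns give the budget needed for cooperation in a large population, relative to the equal scheme.

| $\gamma$ | $\varphi^*$ | Theorem 3 | Theorem 2 |
|---|---|---|---|
| 1 | 0.659 | 0.980 | not covered |
| 5 | 0.583 | 0.788 | 0.313–0.507 |
| 10 | 0.544 | 0.676 | 0.230–0.284 |
| 100 | 0.505 | 0.528 | 0.046–0.047 |

For example, take the Donation Game with $b=2$, $c=1$, $a=0.45$ and $\beta=10$. The best limiting welfare is $0$ with equal rewards. With personalised rewards it is about $0.17$ in the regime of Theorem 3, and between $0.65$ and $0.72$ in the small-mutation limit.

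## 5 Conclusions and Future Work

In the small-mutation limit, and up to one individual's share, equal treatment is the best allocation of punishment and the worst allocation of reward. For inefficient rewards in large populations, the optimal degree of inequality depends on the mutation rate. Under strong selection it is best to reward a small elite in the small-mutation limit. With subexponential mutation rates it is best to reward about half of the population, provided that rewarding pays at all. In particular, the larger saving of Theorem 2 is unavailable at those rates.

The results concern fixed schemes, well-mixed populations, constant payoff differences, and a welfare measure that is indifferent to inequality. We have not determined the exact small-mutation optimum at finite $\beta$. Other open problems are to personalise both incentives at once, and to extend Theorem 1 to frequency-dependent games.

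## A Proof of the main results: reward

Throughout, $S+i$ and $S-j$ denote the addition and removal of one element. Put
$$g=-\beta\delta,\qquad u_i=\beta a\theta_i,\qquad p_i=F(u_i-g),\qquad s_i=1-p_i.\tag{A1}$$
Then $p_i/s_i=e^{u_i-g}$, and $g\to\gamma$ as $N\to\infty$. We write $p(S)=\sum_{j\in S}p_j$, and a bar denotes a mean over $[N]$.

### A.1 Proof of Theorem 1(1) and Corollary 1(1)

For $\mu=0$, the transition probabilities are proportional to the rates
$$S\to S+i:\quad p(S),\qquad\qquad S\to S-j:\quad (N-|S|)s_j.\tag{A2}$$
Label the individuals in decreasing order of reward. Lemma 1 and Proposition 1 use only (A2) and
$$p_1\ge\dots\ge p_N>0,\qquad 0<s_1\le\dots\le s_N.\tag{A3}$$

Let $h(S)$ be the probability of absorption at $[N]$ from $S$. Define
$$\Delta_i(S)=h(S+i)-h(S)\quad(i\notin S),\qquad U(S)=\sum_{i\notin S}\Delta_i(S).$$
For $0<|S|<N$, the first-step equation for $h$ reads
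$$p(S)U(S)=(N-|S|)\sum_{j\in S}s_j\Delta_j(S-j).\tag{A4}$$

**Lemma 1.** *We have $\Delta_i(T)\ge0$ for all $i\notin T$. If $i<j$ and $i,j\notin T$, then $\Delta_i(T)\ge\Delta_j(T)$.*

*Proof.* Let $S\subseteq S'$. An individual outside both sets joins $S'$ at least as fast as $S$. An individual in both sets leaves $S'$ at most as fast as $S$. The continuous-time chains can therefore be coupled to preserve inclusion, which proves the first claim.

For the second, put $D(T)=h(T+i)-h(T+j)$ for $T\subseteq[N]\setminus\{i,j\}$, and let $m=N-|T|-1\ge1$. Subtracting (A4) at $T+j$ from (A4) at $T+i$ gives
$$\begin{aligned}0={}&p(T+j)\sum_{l\notin T+i+j}\big(D(T+l)-D(T)\big)+m\sum_{l\in T}s_l\big(D(T-l)-D(T)\big)\\
&-\big(p(T+j)+ms_i\big)D(T)+(p_i-p_j)U(T+i)+m(s_j-s_i)\Delta_j(T).\end{aligned}$$
If $D$ had a negative minimum at $T$, all five terms would be non-negative and the third would be positive. Hence $D\ge0$. ∎

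**Proposition 1.** *Under (A2) and (A3),*
$$\frac{s_1}{\bar p}\prod_{i=1}^N\frac{p_i}{s_i}\ \le\ \frac{\rho_C}{\rho_D}\ \le\ s_N\,(e\bar p)^{N-1}\prod_{i=1}^N\frac1{s_i}.$$

*Proof.* Let $w(S)=\prod_{j\in S}s_j^{-1}$. For a function $\Phi$ on non-empty sets and $0\le k\le N-1$, define
$$J_k(\Phi)=\sum_{|T|=k}w(T)\sum_{i\notin T}\Delta_i(T)\,\Phi(T+i).$$
Group the terms by $S=T+i$ and use $w(S-i)=s_iw(S)$. For $k\le N-2$, equation (A4) then gives
$$J_k(\Phi)=\frac1{N-k-1}\sum_{|S|=k+1}w(S)\,p(S)\Phi(S)\,U(S).\tag{A5}$$
For $k=N-1$, the same grouping gives
$$J_{N-1}(\Phi)=w([N])\,\Phi([N])\sum_is_i\big(1-h([N]-i)\big).\tag{A6}$$
The sum in (A6) lies between $Ns_1\rho_D$ and $Ns_N\rho_D$.

*Lower bound.* For $|S|=k\ge1$, choose
$$\Phi(S)=\sum_{S=S_k\subset S_{k+1}\subset\dots\subset S_N=[N]}\ \prod_{l=k}^N\frac1{p(S_l)},$$
where the sum is over chains with $|S_l|=l$. This function has three properties.

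(a) For $S\ne[N]$, we have $p(S)\Phi(S)=\sum_{i\notin S}\Phi(S+i)$. This follows by splitting the sum according to $S_{k+1}$.

(b) If $i<j$ and $i,j\notin T$, then $\Phi(T+i)\le\Phi(T+j)$. Exchanging $i$ and $j$ maps the chains from $T+i$ bijectively onto those from $T+j$, and it increases no $p(S_l)$.

(c) We have $\sum_i\Phi(\{i\})=1/\prod_ip_i$. To see this, remove the elements of $[N]$ one at a time, each time with probability proportional to $p_i$, as in the Plackett–Luce model [15]. The chain $S_N\supset\dots\supset S_1$ occurs with probability $\prod_ip_i/\prod_lp(S_l)$, and these probabilities sum to one.

By Lemma 1 and (b), the sequences $\Delta_i(S)$ and $\Phi(S+i)$, indexed by $i\notin S$, are oppositely ordered. Chebyshev's sum inequality gives
$$\sum_{i\notin S}\Delta_i(S)\Phi(S+i)\le\frac{U(S)}{N-|S|}\sum_{i\notin S}\Phi(S+i).\tag{A7}$$
Combining (A5), (a) and (A7) yields $J_k(\Phi)\ge J_{k+1}(\Phi)$ for $k\le N-2$.

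Since $U(\emptyset)=N\rho_C$, property (c) and (A7) at $S=\emptyset$ give $J_0(\Phi)\le\rho_C/\prod_ip_i$. Also $\Phi([N])=1/(N\bar p)$. Hence, by (A6),
$$\frac{\rho_C}{\prod_ip_i}\ge J_0(\Phi)\ge J_{N-1}(\Phi)\ge\frac{s_1\rho_D}{\bar p\prod_is_i}.$$

*Upper bound.* Now choose $\Phi\equiv1$. Since $p(S)\le N\bar p$, equation (A5) gives $J_k(1)\le N\bar p\,J_{k+1}(1)/(N-k-1)$. Therefore
$$N\rho_C=J_0(1)\le\frac{(N\bar p)^{N-1}}{(N-1)!}\,w([N])\,Ns_N\rho_D.$$
Finally, $N^{N-1}/(N-1)!=\prod_{k=1}^{N-1}(1+1/k)^k\le e^{N-1}$. ∎

*Proof of Theorem 1(1).* Since $\bar p\le p_1$, Proposition 1 gives
$$\frac{\rho_C}{\rho_D}\ge\prod_{i=2}^N\frac{p_i}{s_i}=\exp\sum_{i=2}^N\beta(\delta+a\theta_i).$$
If the rewards are not all equal, then $\bar p<p_1$ and the inequality is strict. If they are equal, (1) gives equality. ∎

*Proof of Corollary 1(1).* If $a\bar\theta<d$, then $W_0(\theta^{\rm eq})\to0$ by (1), while $W_0(\theta)\ge0$ by (2). If $a\bar\theta>d$, Theorem 1(1) gives $\omega\to1$ for both schemes, so their welfares have the same limit. ∎

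**Remark 1.** After a time change, the Moran birth–death process with fitness $e^{\beta\cdot\text{payoff}}$ has rates (A2) with $p_i=e^{u_i-g}$ and $s_i=1$. Theorem 1 therefore holds for it too. In the model of [7], with mutant fitnesses $p_i$ and resident fitness $1$, Proposition 1 shows that the ratio of mutant to resident fixation probabilities is at least $\prod_ip_i/\bar p$ for every $N$.

### A.2 Proof of Theorem 2

From now on $p_i$ and $s_i$ are given by (A1).

**Lemma 2.** *Let $E$ be a set of $H$ individuals, with $2\le H<N$, all having $p_i=p=F(z)$. Put*
$$\alpha=\frac{(Ne^{-z})^{H-1}}{(H-1)!},\qquad \sigma=\prod_{k=H}^{N-1}\frac{pH}k.$$
*If $\alpha\le\sigma/(2N)$, then $\rho_C/\rho_D\ge\sigma/(4N^2\alpha)$.*

*Proof.* The jump chain of (A2) picks $j\in S$ uniformly. With probability $p_j$ it adds a uniformly chosen defector to $S$, and otherwise it removes $j$.

Let $X=|S\cap E|$. When $X=l$ with $0<l<H$, a jump decreases $X$ with probability $l(1-p)/|S|$. It increases $X$ with probability at least $(lp/|S|)(H-l)/N$. The ratio of the downward to the upward probability is thus at most $t_l=Ne^{-z}/(H-l)$. With
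$$V(l)=\sum_{m=0}^{l-1}t_1\cdots t_m,$$
the process $V(X)$ is a submartingale until $X$ reaches $0$ or $H$.

The products $t_1\cdots t_m$, for $0\le m\le H-1$, form a log-convex sequence with end values $1$ and $\alpha\le1$. Hence $1\le V(H)\le H$. Optional stopping gives two estimates:

- from $X=1$, the value $H$ is reached before $0$ with probability at least $1/H$;
- from $X=H-1$, the value $0$ is reached before $H$ with probability at most $\alpha$.

From any $S\supseteq E$, the chain moves straight up to $[N]$, in fewer than $N$ jumps, with probability at least $\sigma$. The expected total number of jumps made from states containing $E$ is therefore at most $N/\sigma$. For a chain started at such a state to end at $\emptyset$, one of these jumps must be followed by a passage of $X$ from $H-1$ to $0$ that avoids $H$. By the strong Markov property,
$$1-h(S)\le N\alpha/\sigma\le\tfrac12\qquad\text{for all }S\supseteq E.$$
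It follows that $\rho_C\ge\frac HN\cdot\frac1H\cdot\frac12$ and $\rho_D\le\alpha+N\alpha/\sigma\le2N\alpha/\sigma$. ∎

*Lower bound in Theorem 2(1).* Give $H=\lfloor N/\gamma\rfloor$ individuals the scaled reward $u=(\gamma+1)\log\gamma+3$, and give the others nothing. Then $z=u-g$ tends to $z_\infty=u-\gamma\ge\log\gamma+3$. By Stirling's formula,
$$\frac{\log\alpha}N\to\frac{\log\gamma+1-z_\infty}\gamma,\qquad \frac{\log\sigma}N\to\Big(1-\frac1\gamma\Big)\big(1+\log F(z_\infty)\big)-\log\gamma.$$
Consequently,
$$\frac1N\log\frac\sigma\alpha\to\frac1\gamma+\Big(1-\frac1\gamma\Big)\log F(z_\infty)\ge\frac1\gamma-e^{-z_\infty}>0,$$
and Lemma 2 gives $\omega\to1$. By (2),
$$W_0=\omega\,(B-\kappa\bar u/\beta).\tag{A8}$$
Here $\bar u\to\log\gamma+(\log\gamma+3)/\gamma$. Since the zero scheme has non-negative welfare, the bound follows.

*Upper bound in Theorem 2(1).* Put $\epsilon_g=(1+g)e^{-g}$ and $\chi(t)=t-1-\log t\ge0$. For $u\ge0$, define
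$$\psi(u)=u-\log(1+e^{u-g})-gF(u-g)+\epsilon_g.$$
In terms of $p=F(u-g)$, we have $\psi=g(1-p)+\log p+\epsilon_g$. This is concave in $p$, and it is non-negative at $p=F(-g)$ and at $p=1$. Hence $\psi\ge0$.

Apply the upper bound of Proposition 1, using $s_N\le1$, $1/s_i=1+e^{u_i-g}$ and
$$\log(e\bar p)=g\bar p-\log g-\chi(g\bar p).$$
For every scheme this gives
$$\frac1N\log\frac{\rho_C}{\rho_D}\le\bar u+\epsilon_g-\frac1N\sum_i\psi(u_i)-\Big(1-\frac1N\Big)\big(\log g+\chi(g\bar p)\big).\tag{A9}$$

Fix $\varepsilon>0$. Among schemes with $\bar u\le\log\gamma-\epsilon_\gamma-\varepsilon$, inequality (A9) gives $W_0\le\omega B\to0$ uniformly. For all other schemes, (A8) gives $W_0\le\big(B-\kappa(\log\gamma-\epsilon_\gamma-\varepsilon)/\beta\big)^+$. Let $\varepsilon\to0$.

*Proof of Theorem 2(2).* By part (1), $W_0(\theta)\ge B-\kappa(\log\gamma+o(1))/\beta$, which tends to $B$. Equation (A8) then forces $\omega\to1$ and $\bar u\le\log\gamma+o(1)$. The left side of (A9) is thus eventually non-negative, so
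$$\bar u=\log\gamma+o(1),\qquad \sum_i\psi(u_i)=o(N),\qquad g\bar p\to1.\tag{A10}$$

Take $g\ge5$. On $[0,g]$, the function $\psi$ is concave in $u$, with $\psi(0)\ge0$ and $\psi(g)\ge g/2-\log2\ge g/3$. Hence $\psi(u)\ge u/3$ there. Convexity gives $F(u-g)\le e^{-g}+u/(2g)$ on the same interval. Therefore
$$\sum_{i\notin E}u_i=o(N),\qquad g\sum_{i\notin E}p_i=o(N).$$

For $i\in E$ we have $p_i>1/2$, so $\log p_i\ge-2s_i$ and $\psi(u_i)\ge(g-2)s_i$. Hence $g\sum_{i\in E}s_i=o(N)$.

Together with (A10), these estimates give $g|E|/N=g\bar p+o(1)\to1$ and $\sum_{i\in E}u_i=N(\log\gamma+o(1))$. The three claims follow from $a\theta_i=u_i/\beta$. ∎

### A.3 Proof of Theorem 3

With mutation, each rate in (A2) increases by $\lambda=N\mu/(1-\mu)$. The assumptions on $\mu_N$ give $\lambda=o(N)$ and $1/\lambda\le e^{o(N)}$.

Let $P_k$ be the stationary probability that $|S|=k$, and let $m_k=\mathbb E_\mu[\,p(S)\mid|S|=k\,]$. The stationary flows between sizes $k$ and $k+1$ balance:
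$$P_k(N-k)(m_k+\lambda)=P_{k+1}\big[(N-k-1)(k+1-m_{k+1})+\lambda(k+1)\big].\tag{A11}$$

**Lemma 3.** *For every $0<\mu<1$ and every $k$, we have $m_k\ge k\bar p$. Consequently,*
$$\frac{P_{k+1}}{P_k}\ge\frac{N-k}{k+1}\cdot\frac{k\bar p+\lambda}{(N-k-1)(1-\bar p)+\lambda}.\tag{A12}$$

*Proof.* Call a distribution $\nu$ *ordered* if $\nu(T+i)\ge\nu(T+j)$ whenever $i<j$ and $i,j\notin T$. One step of the chain preserves this property. The total rate of leaving a state of size $k$ is $k(N-k)+\lambda N$, so $T+i$ and $T+j$ have the same holding probability. Their inflows compare as follows.

- The rates from $T$ are equal.
- From $T+i+j$, the rate into $T+i$ is at least the rate into $T+j$, because $s_j\ge s_i$.
- For $l\in T$, the rate $T-l+i\to T+i$ is at least the rate $T-l+j\to T+j$.
- For $l\notin T+i+j$, the rates $T+l+i\to T+i$ and $T+l+j\to T+j$ are equal.

In the last two cases, the first source has at least as much mass as the second.

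The uniform distribution is ordered and the chain is ergodic, so the stationary distribution is ordered. Given $|S|=k$, the probabilities of the events $i\in S$ are thus non-increasing in $i$ and sum to $k$. Chebyshev's sum inequality gives $m_k\ge k\bar p$. Substituting this in (A11) gives (A12). ∎

**Lemma 4.** *Let $\mu=\mu_N$ be as in Theorem 3.*

*(i) If $\liminf_N\bar p>1/2$, then $\mathbb E_\mu|S|/N\to1$.*

*(ii) Uniformly over all schemes, $\mathbb E_\mu\sum_{j\in S}(2p_j-1)\ge-o(N)$.*

*Proof.* (i) Let $\bar p\ge1/2+\varepsilon$ and fix a small $\eta>0$. For large $N$ we have $\lambda\le\varepsilon\eta N$, and (A12) gives
$$(k+1)P_{k+1}\ge(1+2\varepsilon)\,kP_k\qquad\text{for }1\le k\le(1-\eta)N.$$
Hence $P_k\le N(1+2\varepsilon)^{-\lfloor\eta N\rfloor}$ for $1\le k\le(1-2\eta)N$. Also $P_0\le(1+1/\lambda)P_1$ by (A11). Thus $|S|>(1-2\eta)N$ with probability tending to one, and $\eta$ is arbitrary.

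(ii) The expectation equals $\sum_kP_k(2m_k-k)$. Fix $0<\varepsilon<1/10$ and put $K=N-\lceil\varepsilon N\rceil$. For $k<K$, dividing (A11) by $N-k>\varepsilon N$ gives
$$P_k(m_k+\lambda)\ge P_{k+1}(k+1-m_{k+1})-P_{k+1}/\varepsilon.$$
Summing over these $k$,
$$\sum_{k<K}P_k(2m_k-k)\ge-\lambda-1/\varepsilon.$$
It remains to treat $k\ge K$.

Suppose first that $\bar p\ge1/2-4\varepsilon$. Since $m_k\ge N\bar p-(N-k)$, we have $2m_k-k\ge-9\varepsilon N-1$ for all $k\ge K$.

Suppose instead that $\bar p<1/2-4\varepsilon$. For large $N$ and $(1-3\varepsilon)N\le k<N$, we have $m_k+\lambda\le N/2$ and $k+1-m_{k+1}\ge(1/2+\varepsilon)N$. Then (A11) gives
$$(N-k-1)P_{k+1}\le\frac{(N-k)P_k}{1+2\varepsilon},\qquad P_N\le\frac{P_{N-1}}\lambda.$$
Hence $P_k\le N(1+2\varepsilon)^{-\varepsilon N}$ for $K\le k<N$, and $\sum_{k\ge K}P_k\to0$ uniformly.

In both cases the expectation is at least $-9\varepsilon N-o(N)$, uniformly over schemes. Let $\varepsilon\to0$. ∎

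*Proof of Theorem 3.* We begin with part (3). Put $G(u)=F(u-\gamma)-F(-\gamma)$ and $t=\tanh(\gamma/2)$. The function $uG'-G$ vanishes at $0$, increases on $(0,\gamma)$, and then decreases to a negative limit. It therefore has a unique positive zero, which exceeds $\gamma$ and is the unique maximiser of $G(u)/u$. Since
$$G(u)=\frac{\sinh(u/2)}{2\cosh(\gamma/2)\cosh((u-\gamma)/2)},\qquad G'(u)=\frac1{4\cosh^2((u-\gamma)/2)},$$
the equation $uG'=G$ is (4). Writing $M(\gamma)=\max_{u>0}G(u)/u$, we have
$$\varphi^*=\frac{G(\gamma)}{G(u^*)},\qquad L(\gamma)=\frac{G(\gamma)}{M(\gamma)}=\frac{1/2-F(-\gamma)}{M(\gamma)}<\gamma.$$

At $u=2\gamma$ we have $G(\gamma)/G(u)=1/2$, and $uG'<G$ because $\gamma<\sinh\gamma$. Hence $u^*<2\gamma$ and $\varphi^*>1/2$, which also gives $L>\gamma/2$.

At the point where $\tanh((u-\gamma)/2)=t/2$, we have $G(\gamma)/G(u)=2/3$. There the inequality $uG'>G$ reads
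$$\operatorname{artanh}t+\operatorname{artanh}(t/2)>\frac{3t/2}{1-t^2/4}.$$
It follows by comparing coefficients of $t^{2l+1}$, since $2^{2l+1}+1\ge3(2l+1)$, strictly for $l\ge2$. Hence $\varphi^*<2/3$.

Finally, $\varphi^*\le L/\gamma\le uG(\gamma)/(\gamma G(u))$ for every $u>0$. Taking $u=\gamma+\sqrt\gamma$ shows that $\varphi^*$ and $L/\gamma$ tend to $1/2$.

*Upper bound in (1).* By the definition of $M$, we have $p_j\le F(-g)+M(g)u_j$. Equivalently,
$$u_j\ge L(g)+\frac{2p_j-1}{2M(g)}.$$
The functions $M$ and $L$ are positive and continuous. Lemma 4(ii) therefore gives, uniformly over schemes,
$$W_\mu(\theta)=\frac1N\mathbb E_\mu\sum_{j\in S}\Big(B-\frac\kappa\beta u_j\Big)\le\Big(B-\frac\kappa\beta L(\gamma)\Big)^++o(1).$$

*Lower bound in (1), and part (2).* Give the scaled reward $u^*$ to $\lfloor\varphi N\rfloor$ individuals, where $\varphi^*<\varphi<1$. Then $\bar p\to F(-\gamma)+\varphi G(u^*)>1/2$. By Lemma 4(i), welfare tends to $B-\kappa\varphi u^*/\beta$. Let $\varphi\downarrow\varphi^*$, and recall that the zero scheme has non-negative welfare.

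For the small-mutation limit, multiply (A12) over $0\le k<N$ and let $\lambda\to0$. This gives
$$\frac{\rho_C}{\rho_D}\ge\Big(\frac{\bar p}{1-\bar p}\Big)^{N-1}.$$
The same schemes therefore have $\omega\to1$ and the same limiting welfare.

*Equal schemes.* Let all $u_i=u$ and fix $\varepsilon>0$. If $u\le\gamma-\varepsilon$, then $2p_j-1$ is negative and bounded away from zero for large $N$. Lemma 4(ii) then forces $\mathbb E_\mu|S|=o(N)$, so $W_\mu\le o(1)$. If $u>\gamma-\varepsilon$, then $W_\mu\le(B-\kappa(\gamma-\varepsilon)/\beta)^+$. For $u=\gamma+\varepsilon$, Lemma 4(i) gives $W_\mu\to B-\kappa(\gamma+\varepsilon)/\beta$. Letting $\varepsilon\to0$ yields $W^{\rm eq}$. ∎

## B Proof of the main results: punishment

*Proof of Theorem 1(2).* Follow the set of defectors instead of the set of cooperators. All cooperators have the same payoff, and defector $j$ exceeds it by $-\delta-\hat a\theta_j$. The set of defectors therefore evolves with the rates (A2), where
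$$p_j=F\big(-\beta(\delta+\hat a\theta_j)\big),\qquad s_j=1-p_j.$$
Label the individuals in increasing order of punishment, so that (A3) holds. Proposition 1, with the roles of $\rho_C$ and $\rho_D$ exchanged, gives
$$\frac{\rho_D}{\rho_C}\ge\frac{p_1}{\bar p}\prod_{i=2}^N\frac{p_i}{s_i}\ge\exp\Big\{-\beta\sum_{i=2}^N(\delta+\hat a\theta_i)\Big\}.$$
The last inequality is strict unless all $\theta_i$ are equal, in which case (1) gives equality. Taking reciprocals proves the claim. ∎

*Proof of Corollary 1(2).* If $\hat a\bar\theta>d$, then $\widehat W_0(\theta^{\rm eq})\to B$, and by (2) no scheme has welfare above $B$. If $\hat a\bar\theta<d$, Theorem 1(2) gives $\omega\to0$ uniformly over all schemes with this budget. Both welfares then tend to $-(1+\hat a)\bar\theta$. ∎
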